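# Superharmonic contrastive estimation for learning unnormalized models: Dimension-free robustness of local minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded contrastive losses limit the influence of a single outlier, but they are non-convex and are minimized by local search. We show that in dimension $d$, a fraction of outliers of order $d^{-1/2}$ can give Bregman contrastive estimation (BCE) a local minimum with constant error, even when its influence function is bounded. We then repair the landscape with three auxiliary parameter vectors, which enter the loss through a bounded superharmonic function on $\mathbb R^3$. For a class of models that includes neural networks, and inliers with bounded second moments, every local minimum under $\varepsilon$-contamination is an $O(\sqrt\varepsilon)$-stationary point of the outlier-free risk. For $p$-dimensional exponential families with a bounded parameter and an overlapping noise distribution, a calibrated version has bias $O(\varepsilon)$ at every local minimum in a region that descent from the origin cannot leave. With sub-Gaussian statistics, exact noise expectations and $n\gtrsim p\log^4n$ samples, its error under added outliers is $O(\varepsilon+\sqrt{p/n})$, the minimax rate for the Gaussian mean. This error is attained in polynomial time without knowing $\varepsilon$. On clean data, the estimator equals BCE with high probability.

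## 1 INTRODUCTION

Noise contrastive estimation (NCE) fits an unnormalized model by classifying data against artificial noise [Gutmann and Hyvärinen, 2012]. Its logistic loss is sensitive to outliers, which has motivated bounded alternatives [Sasaki and Takenouchi, 2024]. Fujii et al. [2026] unified these as Bregman contrastive estimation (BCE), gave conditions for a bounded influence function, and designed noise distributions for robustness. The attraction of their approach is its simplicity: one changes the loss and runs an ordinary optimizer.

The influence function leaves two questions unanswered. First, it describes infinitesimal contamination in a fixed dimension, and its size must grow with the dimension [He and Simpson, 1993]. Second, it describes the solution near the true parameter, while an optimizer may return any local minimum. Proposition 1 below shows that BCE can indeed have a badly biased local minimum. We therefore ask whether a contrastive loss of about the same size as the model can have *only robust local minima*, with an error that does not grow with the dimension.

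This paper gives a positive answer. We multiply the BCE loss of each data point by a weight that depends on three learned linear projections of the point, and add a bounded reward for large projections. The resulting loss is superharmonic in the projections. At a local minimum, the sum of three second derivatives then bounds the weighted second moment of the data in *every* direction, although only three directions are stored. The construction relies on the boundedness of the BCE loss.

We obtain two guarantees. Theorem 1 treats nonlinear models and an objective that is a plain average over data and noise samples. It needs no correct specification, and shows that every local minimum is nearly stationary for the outlier-free risk. Theorem 2, our main result, treats exponential families with a bounded parameter and an overlapping noise. After a data-independent calibration of the noise term, all local minima in an explicit region have bias $O(\varepsilon)$. Theorem 3 and Proposition 2 give the sample and computational bounds. To our knowledge, no earlier M-estimator with $O(p)$ parameters was known to have dimension-free bias at all such local minima.

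Section 2 reviews BCE and high-dimensional robust estimation. Section 3 defines the method, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 BACKGROUND

We write $P[F]=\int F\,\mathrm dP$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. The observed distribution, which may be empirical, is

$$P=(1-\varepsilon)P_{\rm in}+\varepsilon P_{\rm o},\tag{1}$$

where $P_{\rm in}$ describes the inliers and $P_{\rm o}$ the outliers.

### 2.1 BREGMAN CONTRASTIVE ESTIMATION

Let $P_{\rm n}$ be the noise distribution and $\nu$ the noise-to-data ratio. Let $z_\alpha(x)$ be the logarithm of the ratio between the unnormalized model and the noise density. The BCE risk with convex generator $\varphi$ [Fujii et al., 2026, Eq. (4)] can be written as

$$\mathcal L_\varphi(\alpha;P)=P[\ell_0(z_\alpha)]+P_{\rm n}[\ell_1(z_\alpha)].$$

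With $f=e^z/(e^z+\nu)$, the two losses satisfy

$$\ell_0'=-w,\qquad \ell_1'=e^zw,\qquad w(z)=\{\varphi''(f)+\varphi''(1-f)\}f(1-f)^2.\tag{2}$$

Throughout, $\varphi\in\mathcal C^4[0,1]$ and $\varphi''(f)+\varphi''(1-f)>0$ on $[0,1]$. This includes $\tau$-NCE, $\rho$-NCE and the quadratic case of power NCE. Then $w>0$, and $\ell_0,\ell_1$ and their first three derivatives are bounded. We rescale $\varphi$ so that $|\ell_0|\le1$.

### 2.2 ROBUST ESTIMATION IN HIGH DIMENSIONS

The minimax error for a contaminated Gaussian mean in $\mathbb R^d$ has order $\varepsilon+\sqrt{d/n}$ [Chen et al., 2018]. Classical convex M-estimators have a bias that grows polynomially with $d$ [Prasad et al., 2019]. Three lines of work avoid this dependence.

- **Spectral algorithms** detect outliers through large eigenvalues of the covariance [Diakonikolas et al., 2016, Lai et al., 2016, Dong et al., 2019]. They can run in nearly linear memory [Diakonikolas et al., 2022], and reach bias $O(\varepsilon)$ for Gaussians with added outliers [Diakonikolas et al., 2018, 2023]. For exponential families, Diakonikolas et al. [2021] obtain $O(\varepsilon\log(1/\varepsilon))$, given a sampler for every member of the family.
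- **Landscape results** show that stationary points of certain non-convex problems are robust [Cheng et al., 2020, Zhu et al., 2022]; see also Oliveira et al. [2026]. These problems have one weight per observation and a spectral objective, which is not an average of per-sample losses.
- **Adversarial classifiers** attain the minimax rate [Gao et al., 2019]. The guarantee concerns global solutions of a non-convex min–max problem.

We borrow from the first line the principle that outliers with a small second moment have a small effect on the mean. The self-improving error bound at the end of Appendix C also has a counterpart in Diakonikolas et al. [2021]. Our auxiliary parameters form a low-rank factorization [Burer and Monteiro, 2003] of a quadratic outlier score. Averaging second-order conditions over columns appears in Mei et al. [2017], and harmonicity was used to exclude local minima of certain networks by Panigrahy et al. [2018]. The new ingredients here are the superharmonic weighting, which makes rank three enough, and the calibration, which gives the optimal bias within a single objective.

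## 3 SUPERHARMONIC CONTRASTIVE ESTIMATION

Fix a feature map $u(x)\in\mathbb R^p$ and introduce $V\in\mathbb R^{p\times3}$. For $y\in\mathbb R^3$, put $a=\|y\|^2$ and define

$$\omega=(1+a)^{-5/4},\qquad \Phi(z,y)=\omega\,\ell_0(z)+34\{(1+a)^{-1/4}-1\}.\tag{3}$$

The loss of a data point is $\Phi_{\alpha,V}(x)=\Phi(z_\alpha(x),V^\top u(x))$. It reduces to the BCE loss at $V=0$.

**Lemma 1** (Superharmonicity). *The Laplacian of $\Phi$ in $y$ satisfies $\Delta_y\Phi\le-\omega$. Moreover,*

$$\partial_z\Phi=-w\omega,\qquad \|\nabla_y\Phi\|\le20\,\omega\|y\|,\qquad \omega a\le1,\qquad|\Phi-\ell_0|\le10a.$$

*All second partial derivatives of $\Phi$ are bounded by $C\omega$ in absolute value, and all third ones by $C$, where $C$ depends only on $\varphi$ and $\nu$.*

The proof is in Appendix A. In one or two dimensions, every bounded superharmonic function is constant. This is why the construction uses three columns.

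### 3.1 THE PLAIN OBJECTIVE

The plain objective keeps the noise term of BCE and adds a ridge penalty:

$$\mathcal L^{\rm pl}(\alpha,V)=P[\Phi_{\alpha,V}]+P_{\rm n}[\ell_1(z_\alpha)]+\lambda\|V\|^2.\tag{4}$$

### 3.2 THE CALIBRATED OBJECTIVE

In (4), the ridge must be strong enough to stop $V$ from downweighting the inliers. A correctly specified model permits a finer choice, because it predicts how much the loss of the inliers will fall. Consider an exponential family

$$z_\alpha(x)=\alpha^\top u(x)+b(x),\qquad \mathrm dQ_\alpha=e^{z_\alpha}\,\mathrm dP_{\rm n}.$$

A constant coordinate of $u$ supplies the usual free normalizing parameter. The target $\alpha_\star$ satisfies $\|\alpha_\star\|\le B$. We assume the following for some $\kappa\ge1$:

(B1) $P_{\rm n}[|b|]\le\kappa$, and $P_{\rm n}[e^{4z_\alpha}]\le\kappa$ whenever $\|\alpha\|\le4B$.

(B2) $P_{\rm n}[(v^\top u)^2]\ge1/\kappa$ and $P_{\rm n}[(v^\top u)^8]\le\kappa$ for every unit vector $v$.

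Assumption (B1) says that the noise overlaps the candidate models. Without overlap, NCE can be exponentially inefficient even on clean data [Lee et al., 2023]. Assumption (B2) says that the features are well conditioned.

Let $H(\beta)=\mathcal L_\varphi(\beta;Q_\beta)$, and define the calibrated noise term by

$$R(\alpha,V)=\max_{\|\beta\|\le4B}\{H(\beta)-Q_\beta[\Phi_{\alpha,V}]\}.\tag{5}$$

It involves only expectations over the noise. We denote the maximizer by $\beta(\alpha,V)$, and **this maximizer is our estimate of $\alpha_\star$**. With $\pi(s)=\max(s-1,0)^4$, the calibrated objective is

$$\mathcal L(\alpha,V)=P[\Phi_{\alpha,V}]+R(\alpha,V)+\lambda\|V\|^2+K\pi\!\Big(\frac{\|\alpha\|^2}{4B^2}\Big)+K\pi\!\Big(\frac{4\|V\|^2}{t^2}\Big).\tag{6}$$

Here $\lambda\ge0$, $K=2(35+36\kappa+\sup|\ell_1|)$, and $t\in(0,1]$ is a sufficiently small constant depending only on $B,\kappa,\varphi,\nu$. We work on

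$$\mathcal U=\{(\alpha,V):\|\alpha\|<3B,\ \|V\|<t\}.$$

The first two terms of (6) sum to at most $K/2$ in absolute value. Hence

$$\mathcal L(\alpha,V)\le\mathcal L(0,0)\quad\Longrightarrow\quad\|\alpha\|\le\sqrt8B,\quad\|V\|\le t/\sqrt2.\tag{7}$$

Thus the global minimum lies in $\mathcal U$, and descent from the origin stays there. On $\mathcal U$, Lemma 3 shows that (5) has a unique solution, found by a strongly concave maximization near $\alpha$. It also gives $\beta(\alpha,0)=\alpha$, so $R(\alpha,0)$ is the noise term of BCE.

## 4 LANDSCAPE ANALYSIS: ROBUSTNESS AND EFFICIENCY

### 4.1 ROBUSTNESS FOR NONLINEAR MODELS

Here $P_{\rm in},P_{\rm o},P_{\rm n}$ are arbitrary finitely supported distributions, and $z_\alpha(x)$ is differentiable in $\alpha$. In place of (B1–2), we assume:

(A1) $P_{\rm in}[uu^\top]\preceq\sigma^2I$ for some $\sigma>0$.

(A2) For every $\alpha$ and unit vector $\xi$, there is a matrix $A$ with $\|A\|\le L_\alpha$ such that $|\xi^\top\nabla_\alpha z_\alpha(x)|\le\|Au(x)\|$ for all $x$.

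Exponential families satisfy (A2) with $L_\alpha=1$. It also holds for an energy given by a feedforward tanh network with input $u=(x,1)$. Indeed, if $W$ is the first layer and $\dot W$ its perturbation, the directional derivative is at most a multiple of $\|\dot Wu\|+\|Wu\|+1$. The resulting $L_\alpha$ depends only on the depth and the norms of the parameters.

**Theorem 1** (Local minima of the plain objective). *Assume (A1–2) and set $\lambda=20\sigma^2$. Every local minimizer $(\alpha,V)$ of $\mathcal L^{\rm pl}$ satisfies*

$$\|\nabla_\alpha\mathcal L_\varphi(\alpha;P_{\rm in})\|\le14(\sup w)\,L_\alpha\,\sigma\sqrt\varepsilon.$$

The proof is in Appendix A. Diakonikolas et al. [2019] obtain a guarantee of this type by alternating retraining with spectral filtering. Here it follows from local minimality alone. The theorem bounds a gradient, so it does not remove difficulties already present in the outlier-free landscape.

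### 4.2 OPTIMAL BIAS FOR EXPONENTIAL FAMILIES

From now on, $c,C,C_0,C_1$ denote positive constants depending only on $B,\kappa,\varphi,\nu$. In particular, they do not depend on the dimension.

**Example 1** (Gaussian mean). Take $u=(x,1)$, $\alpha=(\theta,\alpha_{d+1})$ and $P_{\rm n}=N(0,(1+d^{-1/2})I_d)$. Let $b$ be the log density ratio of $N(0,I_d)$ to $P_{\rm n}$. For each fixed $B$, (B1–2) hold with $\kappa$ independent of $d$. The noise has wider tails than the data, so $w(z_\alpha)\|u\|$ is bounded and BCE has a bounded influence function.

**Proposition 1** (A spurious local minimum of BCE). *In Example 1, let $P_{\rm in}=N(0,I_d)$ and $C/\sqrt d\le\varepsilon\le c$. There is a point mass $P_{\rm o}$ for which $\mathcal L_\varphi(\cdot;P)$ has a strict local minimizer with $\|\theta\|\ge c$.*

Appendix B verifies the example and proves the proposition.

To state the main theorem, call a point *$\eta$-critical* if $\|\nabla\mathcal L\|\le\eta$ and $\nabla^2\mathcal L\succeq-\eta I$. Every local minimizer in $\mathcal U$ is $0$-critical. We measure the discrepancy between the inliers and the model by

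$$\Xi_1=\sup_{\mathcal U}\|(P_{\rm in}-Q_{\alpha_\star})[\nabla\Phi_{\alpha,V}]\|,\qquad \Xi_2=\sup_{\mathcal U}\|(P_{\rm in}-Q_{\alpha_\star})[\nabla^2\Phi_{\alpha,V}]\|_{\rm op},$$

with derivatives taken in $(\alpha,V)$. Both vanish when the inliers follow the model exactly.

**Theorem 2** (Local minima of the calibrated objective). *Assume (B1–2), and let $P$ be as in (1) with $P[\|u\|^2]<\infty$.*

*(i) Every $\eta$-critical point $(\alpha,V)\in\mathcal U$ satisfies*

$$\|\beta(\alpha,V)-\alpha_\star\|\le C\Big\{\varepsilon+\eta+\Xi_1+\sqrt{\varepsilon(\lambda+\Xi_2)}\Big\}.\tag{8}$$

*(ii) Suppose that $\varepsilon=0$ and $C_0(\Xi_1+\Xi_2)<\lambda\le1$. Then $\mathcal L_\varphi(\cdot;P)$ has a unique minimizer $\widehat\alpha$ on $\{\|\alpha\|\le2B\}$. The only $0$-critical point in $\mathcal U$ is $(\widehat\alpha,0)$, and its estimate is $\widehat\alpha$.*

The proof is in Appendix C. With $P_{\rm in}=Q_{\alpha_\star}$ and $\lambda=0$, one objective with $4p$ parameters has bias at most $C\varepsilon$ at all its local minima in $\mathcal U$, for all $\varepsilon$ at once. The bound does not depend on the magnitude of the outliers.

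The Hessian condition is essential. The spurious minimizer of Proposition 1, paired with $V=0$, is still a stationary point of (6). For small $\varepsilon$ and $\lambda\le1$, Theorem 2 shows that it now has a direction of negative curvature.

Part (ii) shows that the robustness need not cost efficiency relative to BCE. The theorem allows $P_{\rm n}$ to be empirical and $Q_{\alpha_\star}$ to be unnormalized. Suppose that $p$ and $\lambda\in(0,1]$ are fixed, the clean data follow the model, and (B1) holds on a slightly larger ball. Uniform laws of large numbers then give (B1–2) for the sampled noise, with $2\kappa$, and $\Xi_1,\Xi_2\to0$. Our estimator eventually equals the sample BCE estimator, so the two have the same asymptotic distribution.

### 4.3 SAMPLE SIZE AND COMPUTATION

**Theorem 3** (Finite-sample error). *Assume (B1–2), with exact noise expectations in (5). Draw $n$ independent points from the probability distribution $P_{\rm d}=Q_{\alpha_\star}$, and suppose that $P_{\rm d}[\exp\{(v^\top u)^2/\kappa\}]\le2$ for all unit $v$. Let $n\ge Cp\log^4(en)$, $\lambda=C_1\sqrt{p/n}$ and $\eta\le\sqrt{p/n}$. Let $P$ be the empirical distribution after contamination by an adversary who sees the sample. With probability at least $1-2e^{-p}-1/n$, the following hold for all $\varepsilon\le1/2$ and all $\eta$-critical points in $\mathcal U$.*

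*(a) If the adversary adds points that form at most a fraction $\varepsilon$ of the data, then*

$$\|\beta-\alpha_\star\|\le C\big(\varepsilon+\sqrt{p/n}\big).$$

*(b) If the adversary replaces at most $\varepsilon n$ points, then*

$$\|\beta-\alpha_\star\|\le C\big(\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{p/n}\big).$$

*(c) If there is no contamination and $\eta=0$, then $\beta$ equals the BCE estimator $\widehat\alpha$.*

The proof is in Appendix D. The rate in (a) is minimax in Example 1 [Chen et al., 2018]. For Gaussian means under replacement, statistical query lower bounds give evidence that polynomial-time methods cannot remove the logarithm in (b) [Diakonikolas et al., 2017].

Compared with Diakonikolas et al. [2021], the contamination terms are smaller and only the noise has to be sampled. Their result allows sub-exponential statistics and does not need an overlapping noise, so the assumptions are not nested.

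**Proposition 2** (Computation). *Assume (B1–2). Let $P$ be an empirical distribution whose points satisfy $\|u\|\le M$, where $M\ge1$, and let $0<\eta\le1$. Gradient and negative-curvature steps from $(0,0)$ reach an $\eta$-critical point in $\mathcal U$ within $CM^6\eta^{-3}$ steps. Given a noise sampler and evaluations of $u$ and $b$, such a point, and its estimate to accuracy $\eta$, can be computed with probability $0.99$ in time polynomial in $p$, $M$, $1/\eta$ and the number of observations.*

The proof is in Appendix E. In Theorem 3, one may first discard all points with $\|u\|>M=C\sqrt{p+\log n}$. With probability at least $1-1/n$, this removes no inlier.

## 5 CONCLUSION

A bounded influence function does not prevent spurious local minima, but three superharmonic auxiliary coordinates do. For exponential families with a bounded parameter and an overlapping noise, the calibrated loss has bias of optimal order at every local minimum reachable by descent from the origin. It also retains the efficiency of BCE.

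We have not optimized the constants or the running time, and we report no experiments. We have shown that three columns suffice, but not that every possible construction needs three. An $O(\varepsilon)$ bound for nonlinear models remains open.

## A PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* On $\mathbb R^3$, $\Delta_y\,g(\|y\|^2)=6g'(a)+4ag''(a)$. Therefore

$$\Delta_y(1+a)^{-1/4}=-\frac{6+a}{4(1+a)^{9/4}}\le-\frac\omega4,\qquad |\Delta_y\omega|=\frac{15|a-2|}{4(1+a)^{13/4}}\le\frac{15}2\omega.$$

Since $|\ell_0|\le1$, we get $\Delta_y\Phi\le(15/2-34/4)\omega=-\omega$. Next, $|\partial_a\Phi|\le(5/4+34/4)\omega\le10\omega$, which gives the bounds on $\nabla_y\Phi$ and $\Phi-\ell_0$. Finally, the $k$-th derivatives of $(1+\|y\|^2)^{-s}$ are $O((1+a)^{-s-k/2})$, and the derivatives of $\ell_0$ are bounded. The remaining claims follow. □

*Proof of Theorem 1.* Let $v$ be a unit vector, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. The second derivatives of (4) in the directions $\dot V=ve_j^\top$ are non-negative. Their sum is $P[(v^\top u)^2\Delta_y\Phi]+6\lambda$, so Lemma 1 gives

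$$P[\omega uu^\top]\preceq6\lambda I=120\sigma^2I.\tag{9}$$

The first derivative in the direction $\dot V=V$ vanishes. Hence

$$2\lambda\|V\|^2=-P[y^\top\nabla_y\Phi]\le20P[\omega a]\le20\varepsilon+20\sigma^2\|V\|^2.$$

Thus $\sigma^2\|V\|^2\le\varepsilon$. Since $(1-\omega)^2\le1-\omega\le5a/4$, it follows that $P_{\rm in}[(1-\omega)^2]\le5\varepsilon/4$.

Fix a unit vector $\xi$ and put $g=w(z_\alpha)\,\xi^\top\nabla z_\alpha$. Stationarity in $\alpha$ gives

$$\xi^\top\nabla\mathcal L_\varphi(\alpha;P_{\rm in})=\varepsilon P_{\rm o}[\omega g]-\varepsilon P_{\rm in}[\omega g]-P_{\rm in}[(1-\omega)g].$$

By (A2), $|g|\le(\sup w)\|Au\|$. Apply Cauchy–Schwarz to each term, using (9) for the first and (A1) for the others. The sum is at most $(\sup w)L_\alpha\sigma(\sqrt{120\varepsilon}+\varepsilon+\sqrt{5\varepsilon/4})$, which proves the claim. □

## B PRELIMINARY BOUNDS AND PROOF OF PROPOSITION 1

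**Lemma 2.** *Assume (B1–2). Let $\alpha,\alpha',\alpha''$ have norm at most $4B$, and let $\|V\|\le1$.*

*(a) For $0\le k\le4$ and any matrices $A_i$, $Q_\alpha[\prod_{i\le k}\|A_iu\|]\le C\prod_{i\le k}\|A_i\|$.*

*(b) If $|F|\le\|Au\|^k$ with $k\le2$ and $\|A\|\le1$, then $|(Q_\alpha-Q_{\alpha'})[F]|\le C\|\alpha-\alpha'\|$.*

*(c) For each continuous $g:\mathbb R^3\times[0,\infty)\to(0,\infty)$, there is $c_g>0$, depending only on $g,B,\kappa$, such that for all $v$,*

$$P_{\rm n}\big[g(z_\alpha,z_{\alpha'},z_{\alpha''},\|V^\top u\|^2)(v^\top u)^2\big]\ge c_g\|v\|^2.$$

*Proof.* Minkowski's inequality, applied to the squared rows of $Au$, bounds the $L^8(P_{\rm n})$ norm of $\|Au\|$ by $\kappa^{1/8}\|A\|$. Hölder's inequality and (B1) give (a). For (b), differentiate along the segment from $\alpha'$ to $\alpha$ and use (a).

For (c), let $\|v\|=1$. By (B2) and the Paley–Zygmund inequality, $(v^\top u)^2\ge1/(2\kappa)$ with probability at least some $c_0>0$. The four arguments of $g$ have bounded first absolute moments. By Markov's inequality, they lie in a fixed compact set except with probability $c_0/2$. On that set $g$ has a positive minimum. □

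By (2), the Hessian of the BCE risk at a finite measure $P'$ is

$$\nabla^2\mathcal L_\varphi(\alpha;P')=Q_\alpha[w(z_\alpha)uu^\top]+(P'-Q_\alpha)[\ell_0''(z_\alpha)uu^\top].\tag{10}$$

The first term lies between $cI$ and $CI$ by Lemma 2.

*Verification of Example 1.* Put $s=d^{-1/2}$. Then

$$b(x)=\frac d2\log(1+s)-\frac{s\|x\|^2}{2(1+s)}.$$

Under $P_{\rm n}$, its mean is at most $1/4$ in absolute value and its variance is $1/2$. A Gaussian integral gives

$$P_{\rm n}[e^{4z_\alpha}]=\frac{(1+s)^{2d}}{(1+4s)^{d/2}}\exp\Big\{4\alpha_{d+1}+\frac{8(1+s)\|\theta\|^2}{1+4s}\Big\}.$$

The prefactor is at most $e^{4ds^2}=e^4$. This proves (B1), and (B2) is immediate.

*Proof of Proposition 1.* Take $B=1$ and $\alpha_\star=0$. Let $F(\alpha)=\mathcal L_\varphi(\alpha;(1-\varepsilon)Q_0)$. By (10) and Lemma 2, there is a constant $r_0\in(0,1]$ such that $cI\preceq\nabla^2F\preceq CI$ on $\{\|\alpha\|\le r_0\}$ when $\varepsilon$ is small. Also $\|\nabla F(0)\|\le C\varepsilon$.

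From (2), $(\log w)'(z)\to-2$ as $z\to\infty$. Hence $\ell_0$ is convex on $[z_1,\infty)$ for some $z_1\ge0$. Extend this part linearly to the left, obtaining a differentiable convex function $\tilde\ell\ge-1$.

Fix a small constant $r_1>0$. We have $b(x)\ge0$ for $\|x\|^2\le d$, and $b(x)/\|u(x)\|\to-\infty$ as $\|x\|\to\infty$. So there is a point $x_{\rm o}$ with $N:=\|u(x_{\rm o})\|\ge\sqrt d$ and $b(x_{\rm o})=-r_1N$.

Let $\tilde\alpha$ minimize the strongly convex function $F(\alpha)+\varepsilon\tilde\ell(z_\alpha(x_{\rm o}))$ on $\{\|\alpha\|\le r_0\}$. The point $(r_1+z_1/N)u(x_{\rm o})/N$ has $z_\alpha(x_{\rm o})=z_1$, and its norm is at most $2r_1$ for large $d$. Comparison with this point gives $\|\tilde\alpha\|^2\le C(r_1^2+\varepsilon)$. Thus $\tilde\alpha$ is interior if $r_1$ and $\varepsilon$ are small.

If $z_{\tilde\alpha}(x_{\rm o})\le z_1$, stationarity gives $\varepsilon w(z_1)N=\|\nabla F(\tilde\alpha)\|\le C$. This is impossible when $\varepsilon\sqrt d$ is large enough. Hence $z_{\tilde\alpha}(x_{\rm o})>z_1$, and $\tilde\alpha$ is a strict local minimizer of the true risk with $P_{\rm o}=\delta_{x_{\rm o}}$. Finally, $\tilde\theta^\top x_{\rm o}\ge r_1N-r_0$, so $\|\tilde\theta\|\ge r_1/2$ for large $d$. □

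## C PROOF OF THEOREM 2

In this appendix, $c$ and $C$ do not depend on $t$, whereas $C_t$ may. We reduce $t$ finitely many times and then fix it.

### C.1 THE CALIBRATED NOISE TERM

For a direction $\xi=(\dot\alpha,\dot V)$, let $\dot\Phi$ and $\ddot\Phi$ denote the first and second directional derivatives of $\Phi_{\alpha,V}$.

**Lemma 3.** *For small enough $t$, the following hold on $\mathcal U$.*

*(a) The maximizer in (5) is unique, and $\|\beta-\alpha\|\le C\|V\|^2$.*

*(b) $R$ is $\mathcal C^3$, its first three derivatives have operator norms at most $C$, and $\nabla R=-Q_\beta[\nabla\Phi]$.*

*(c) For every $\dot V$ with $\|\dot V\|\le1$, there is $\dot\alpha$ with $\|\dot\alpha\|\le Ct\le1$ such that $\xi=(\dot\alpha,\dot V)$ satisfies $\nabla^2R[\xi,\xi]=-Q_\beta[\ddot\Phi]$.*

*Proof.* Let $G(\beta)=H(\beta)-Q_\beta[\Phi]$. Since $e^z\ell_0'+\ell_1'=0$,

$$\nabla G=Q_\beta[(\ell_0(z_\beta)-\Phi)u],\qquad \nabla^2G=Q_\beta[(\ell_0(z_\beta)-\Phi-w(z_\beta))uu^\top].$$

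The function $-e^z\{\ell_0(z)-\ell_0(z')\}/(z-z')$ extends to a positive continuous function on $\mathbb R^2$. Lemmas 1 and 2 therefore give

$$(\beta-\alpha)^\top\nabla G(\beta)\le-c\|\beta-\alpha\|^2+C\|V\|^2\|\beta-\alpha\|.$$

The left side is non-negative at a maximizer. So every maximizer satisfies $\|\beta-\alpha\|\le C_*\|V\|^2$ for a constant $C_*$.

On the ball $\|\beta-\alpha\|\le2C_*t^2$, use $|\ell_0(z_\beta)-\Phi|\le C|(\beta-\alpha)^\top u|+10a$. Lemma 2 yields $\nabla^2G\preceq-(c-Ct^2)I$. For small $t$, this ball lies inside $\{\|\beta\|<4B\}$ and $G$ is strongly concave on it. This proves (a).

The maps $\nabla G$ and $Q_\beta[\nabla\Phi]$ are $\mathcal C^2$ in $(\beta,\alpha,V)$. Their derivatives up to order two contain at most three factors of $u$, and so are bounded by Lemma 2(a). Differentiation under the integral is valid because, on a small cube of values of $\beta$, $e^{z_\beta}$ is dominated by the sum of its values at the vertices. The implicit function theorem, applied to $\nabla G=0$, now gives (b) and

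$$\nabla^2R[\xi,\xi]=-Q_\beta[\ddot\Phi]+k^\top(-\nabla^2G)^{-1}k,\qquad k=Q_\beta[\dot\Phi u].\tag{11}$$

Here

$$k=-J\dot\alpha+Q_\beta[(\nabla_y\Phi^\top\dot V^\top u)u],\qquad J=Q_\beta[w(z_\alpha)\omega uu^\top].$$

Lemma 2(c) gives $J\succeq cI$. The second term of $k$ has norm at most $C\|V\|$, by Lemmas 1 and 2(a). Choosing $\dot\alpha$ so that $k=0$ proves (c). □

### C.2 PART (i)

Fix an $\eta$-critical point in $\mathcal U$, and write

$$\delta=\|\beta-\alpha_\star\|,\qquad \mu=\varepsilon P_{\rm o},\qquad S=\|\mu[\omega uu^\top]\|_{\rm op},\qquad \chi=\mathbf 1\{\|\alpha\|>2B\}.$$

Decompose $P-Q_\beta=\mu+D$, where

$$D=(1-\varepsilon)(P_{\rm in}-Q_{\alpha_\star})-\varepsilon Q_{\alpha_\star}+(Q_{\alpha_\star}-Q_\beta).$$

Put $r=\varepsilon+\delta+\Xi_1+\Xi_2$. With the signed measure $D$ held fixed, Lemmas 1 and 2 give

$$\sup_{\mathcal U}\|D[\nabla\Phi]\|+\sup_{\mathcal U}\|D[\nabla^2\Phi]\|_{\rm op}\le Cr.\tag{12}$$

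By Lemma 3(b), $\nabla\mathcal L$ is $(\mu+D)[\nabla\Phi]$ plus the gradient of the penalties.

**Step 1: the slope of the penalty is small.** Write the total penalty on $V$ as $\psi(\|V\|^2)$, and let $m=\psi'(\|V\|^2)\ge\lambda$. If $\|V\|\le t/2$, then $m=\lambda$. Otherwise, the derivative in the direction $\dot V=V$ gives

$$2m\|V\|^2\le\eta t+20\mu[\omega a]+Crt\le C(\eta+r).$$

In both cases,

$$m\le\lambda+C_t(\eta+r).\tag{13}$$

**Step 2: the weighted outliers have a small second moment.** Choose a unit vector $v$ with $\mu[\omega(v^\top u)^2]=S$. For $j=1,2,3$, put

$$\dot V_j=ve_j^\top-\gamma_jV,\qquad \gamma_j=\begin{cases}0,&\|V\|\le t/2,\\ v^\top Ve_j/\|V\|^2,&\|V\|>t/2.\end{cases}$$

Then $\|\dot V_j\|\le1$ and $|\gamma_j|\le2/t$. Either $\psi''(\|V\|^2)=0$ or $\dot V_j$ is orthogonal to $V$. Hence the second derivative of the $V$-penalty in this direction is at most $2m$.

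Complete $\dot V_j$ to $\xi_j=(\dot\alpha_j,\dot V_j)$ by Lemma 3(c). The $\alpha$-penalty contributes at most $C\chi$. Summing the three Hessian inequalities and using (12), we obtain

$$-6\eta\le\sum_{j=1}^3\mu[\ddot\Phi_j]+Cr+6m+C\chi.\tag{14}$$

Along $\xi_j$, the argument $(z,y)$ of $\Phi$ moves linearly with velocity

$$\big(0,(v^\top u)e_j\big)+\big(\dot\alpha_j^\top u,-\gamma_jy\big).$$

Let $s_j$ be the norm of the second vector. The bound on second derivatives in Lemma 1 gives

$$\ddot\Phi_j\le(v^\top u)^2\,\partial_{y_j}^2\Phi+C\omega\big(|v^\top u|s_j+s_j^2\big).$$

Since $\|\dot\alpha_j\|\le Ct$ and $\omega a\le1$, we have $\mu[\omega s_j^2]\le Ct^2S+4\varepsilon/t^2$. Superharmonicity and Cauchy–Schwarz now yield, for small $t$,

$$\sum_j\mu[\ddot\Phi_j]\le-S+C\sqrt S\Big(t\sqrt S+\frac{\sqrt\varepsilon}t\Big)+Ct^2S+\frac{C\varepsilon}{t^2}\le-\frac S2+\frac{C\varepsilon}{t^2}.$$

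Combining this with (13) and (14) gives

$$S\le C_t(\varepsilon+\delta+\Xi_1+\Xi_2+\eta+\lambda+\chi).\tag{15}$$

**Step 3: the estimating equation identifies $\alpha_\star$.** Let $T=(Q_\beta-Q_{\alpha_\star})[w(z_\alpha)\omega u]$. Lemma 2(c), applied with the positive divided difference of the exponential, and Lemma 2(b) give

$$(\beta-\alpha_\star)^\top T\ge c\delta^2,\qquad \|T\|\le C\delta.\tag{16}$$

Cauchy–Schwarz gives $\|\mu[w\omega u]\|\le C\sqrt{\varepsilon S}$. Therefore

$$\nabla_\alpha\mathcal L=T+E+m'\alpha,\qquad \|E\|\le C\big(\sqrt{\varepsilon S}+\varepsilon+\Xi_1\big),\tag{17}$$

where $m'\ge0$, and $m'=0$ if $\chi=0$. Let $e$ denote the expression in braces in (8). By (15),

$$\eta+\|E\|\le C_t\big(e+\sqrt{\varepsilon\delta}+\chi\sqrt\varepsilon\big).\tag{18}$$

If $\chi=0$, then (16)–(18) give $c\delta\le C_t(e+\sqrt{\varepsilon\delta})$. Since $\varepsilon\le e$, this implies $\delta\le C_te$.

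If $\chi=1$, then $\alpha^\top(\alpha-\alpha_\star)\ge0$, and $\delta\ge B-Ct^2\ge B/2$ for small $t$. Multiply (17) by $\alpha-\alpha_\star$. For small $t$, Lemma 3(a) and (16) give

$$cB^2/8\le c\delta^2-C\delta t^2\le(\alpha-\alpha_\star)^\top T\le4B(\eta+\|E\|)\le C_t(e+\sqrt e),$$

where the last step uses $\delta\le5B$. Thus $e$ is bounded below by a positive constant, and $\delta\le5B\le C_te$ again. Fixing $t$ proves (8). □

### C.3 PART (ii)

Let $\varepsilon=\eta=0$. For large $C_0$, both $\Xi_1$ and $\Xi_2$ are small. The preceding argument then gives $\chi=0$ and $\delta\le C\Xi_1$.

The gradient $\nabla_V\Phi$ vanishes at $V=0$. Integrating the Hessian bound (12) along $(\alpha,sV)$, $0\le s\le1$, gives $\|D[\nabla_V\Phi]\|\le C(\Xi_1+\Xi_2)\|V\|$. Stationarity in $V$ implies

$$2\lambda\|V\|\le C(\Xi_1+\Xi_2)\|V\|.$$

Hence $V=0$ for large $C_0$. It follows that $\beta=\alpha$, and that $\alpha$ is a stationary point of $\mathcal L_\varphi(\cdot;P)$ within $C\Xi_1$ of $\alpha_\star$.

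Any minimizer $\widehat\alpha$ of $\mathcal L_\varphi(\cdot;P)$ on $\{\|\alpha\|\le2B\}$ satisfies $(\widehat\alpha-\alpha_\star)^\top\nabla\mathcal L_\varphi(\widehat\alpha;P)\le0$. Relations (16) and (17) do not use criticality, so applying them at $(\widehat\alpha,0)$ gives $\|\widehat\alpha-\alpha_\star\|\le C\Xi_1$. By (10), the risk is strongly convex on a ball containing both points. Thus $\alpha=\widehat\alpha$. A $0$-critical point exists by (7), which completes the proof. □

## D PROOF OF THEOREM 3

Let $\widehat P$ be the empirical distribution of the clean sample. We first bound $\Xi_1$ and $\Xi_2$ for $P_{\rm in}=\widehat P$.

For $\xi=(\dot\alpha,\dot V)$, put $N_\xi=\|(\dot\alpha^\top u,\dot V^\top u)\|$. Its $L^q(P_{\rm d})$ norm is at most $C\sqrt q\,\|\xi\|$ for $q\ge2$. Index functions by $\zeta=(\vartheta,\xi)$, where $\vartheta\in\mathcal U$ and $\|\xi\|\le1$. For $k\in\{1,2\}$, let $F_\zeta$ be the $k$-th derivative of $\Phi_\vartheta$ in the direction $\xi$. Lemma 1 gives $|F_\zeta|\le CN_\xi^k$ and

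$$|F_\zeta-F_{\zeta'}|\le C\min(1,N_{\vartheta-\vartheta'})N_\xi^k+CN_{\xi-\xi'}(N_\xi+N_{\xi'})^{k-1}.$$

For integers $q\ge2$, we have $\min(1,N)^q\le N^2$. Hölder's inequality therefore gives

$$P_{\rm d}[|F_\zeta|^q]\le C^qq!,\qquad P_{\rm d}[|F_\zeta-F_{\zeta'}|^q]\le C^qq!\,\|\zeta-\zeta'\|^2.$$

By Bernstein's inequality [Boucheron et al., 2013, Theorem 2.10], with probability at least $1-2e^{-s}$,

$$|(\widehat P-P_{\rm d})[F_\zeta-F_{\zeta'}]|\le C\big(\|\zeta-\zeta'\|\sqrt{s/n}+s/n\big).$$

The same bound holds for $F_\zeta$ itself, with the distance replaced by one.

The index set is a bounded subset of $\mathbb R^{8p}$. Take $2^{-j}$-nets for $0\le j\le J=\lceil3\log_2n\rceil$, with log-cardinalities at most $Cp(j+1)$. Link each net point to a nearest point of the preceding net. Apply the bound to the coarsest net and to all links, taking $s$ to be a large multiple of $p(j+1)$ at level $j$. Summing shows that, with probability at least $1-e^{-p}$, the deviation on the finest net is at most $C(\sqrt{p/n}+pJ^2/n)$ for both values of $k$.

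Between net points, use $|F_\zeta-F_{\zeta'}|\le C\|\zeta-\zeta'\|(1+\|u\|^3)$. By Markov's inequality, $\widehat P[1+\|u\|^3]\le Cnp^{3/2}$ with probability at least $1-1/n$. The remainder is then at most $Cp^{3/2}/n^2$. Under the condition on $n$, we conclude that

$$\Xi_1+\Xi_2\le C\sqrt{p/n}.\tag{19}$$

Parts (a) and (c) follow from Theorem 2, with $C_1$ large enough.

For (b), fix a unit vector $v$ and a set $I$ of $m$ indices. The sum $\sum_{i\in I}(v^\top u_i)^2$ exceeds $\kappa s$ with probability at most $2^me^{-s}$. Take $s=m\log(4en/m)+4p$, and apply a union bound over $m$, $I$ and a $1/4$-net of at most $9^p$ unit vectors. With probability at least $1-e^{-p}$, for all $\varepsilon\le1/2$ and $|I|\le\varepsilon n$,

$$\Big\|\frac1n\sum_{i\in I}u_iu_i^\top\Big\|_{\rm op}\le C\Gamma,\qquad \Gamma=\varepsilon\log(1/\varepsilon)+p/n.$$

Let $P_{\rm in}$ be the empirical distribution of the retained points. The removed points contribute at most $C\Gamma$ to the Hessian average and, by Cauchy–Schwarz, at most $C\sqrt{\varepsilon\Gamma}$ to the gradient average. Together with (19), this gives

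$$\Xi_1\le C\big(\sqrt{p/n}+\varepsilon+\sqrt{\varepsilon\Gamma}\big),\qquad \Xi_2\le C\big(\sqrt{p/n}+\Gamma\big).$$

Substitution in (8) proves (b). □

## E PROOF OF PROPOSITION 2

By Lemmas 1 and 3, the second and third derivatives of $\mathcal L$ on $\mathcal U$ have operator norms at most $CM^3$. Use steps of length $s=c\eta/M^3$, with $c$ small. By (7), a step from the initial sublevel set stays in $\mathcal U$.

If $\|\nabla\mathcal L\|>\eta/2$, step against the gradient. This decreases $\mathcal L$ by at least $\eta s/4$. Otherwise, if the Hessian has an eigenvalue below $-\eta/2$, step along its eigenvector, with the sign that makes the linear term non-positive. This decreases $\mathcal L$ by at least $\eta s^2/8$. If neither case applies, stop. The total possible decrease is at most $K$, so there are at most $CM^6\eta^{-3}$ steps. Errors of at most a small multiple of $\eta s$ in the gradient and Hessian change only the constants, and the final point is still $\eta$-critical.

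It remains to compute these derivatives. By the proof of Lemma 3, $G$ is smooth and strongly concave on a known ball around $\alpha$ that contains its maximizer. Projected gradient ascent therefore converges linearly to $\beta$, up to a constant multiple of the error in its gradients. Given $\beta$, the derivatives of $R$ follow from Lemma 3(b) and (11), and these expressions are Lipschitz in $\beta$.

Every required noise integrand is bounded by $Ce^{z_\beta}(1+\|u\|^2)$. By (B1–2), its second moment is at most $Cp^2$. Draw fresh noise samples for each evaluation. Chebyshev's inequality and a union bound over the polynomially many evaluations show that polynomially many samples give all the required accuracies with probability $0.99$. □
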